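# SHARP BOUNDARY SMOOTHNESS FOR THE LAGRANGE MULTIPLIER METHOD IN A PLANE SEMICOERCIVE CONTACT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrange multiplier method is studied for a plane contact problem with one free rigid translation, assuming only that the problem has a solution. For a homogeneous isotropic body with contact boundary of class $C^{1,\alpha}$, we prove that the sensitivity functional is lower semicontinuous at zero if $\alpha>1/2$, and that the proximal version of the method converges to the true stresses if $\alpha>1/3$. Neither exponent can be lowered. For every $\alpha<1/2$ we construct a solvable problem with a duality gap, and for every $\alpha<1/3$ one in which the proximal method converges to a wrong stress field. The values $\alpha=1/2$ and $\alpha=1/3$, respectively, are left open.

## Introduction

Namm and Woo [6] based a duality scheme for a semicoercive contact problem on the lower semicontinuity of the sensitivity functional; for the scalar problem see [13]. Their contact boundary is straight, and their load presses the body strictly against it. They also state a convergence theorem for the proximal version of the scheme, which assumes a saddle point and a uniform $H^2$ bound on the iterates. We ask how far these hypotheses can be weakened towards mere solvability of the contact problem.

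The difficult case is a load that does no work on an admissible translation. Existence in this case is discussed in [2, 4], and the answer to our question turns out to depend on the smoothness $C^{1,\alpha}$ of the contact boundary. For a homogeneous isotropic body the critical exponent is $1/2$ for the absence of a duality gap, and $1/3$ for convergence of the proximal method to the true stresses. Between these exponents there are problems in which the dual problem has the wrong value and the proximal method still finds the true stresses.

Rockafellar's convergence theorem for the proximal method of multipliers [9] requires a saddle point. Andrews, Carpentier and Taylor [1] treat the method without the proximal term when no saddle point exists; their conclusions depend on lower semicontinuity of the value function. Ryu, Liu and Yin [10] analyse finite-dimensional Douglas–Rachford splitting under strong duality alone, and conjecture that it fails otherwise. In semidefinite programming, simultaneous primal and dual regularization is known to select a value inside a duality gap [12]. We know of no earlier result that decides such questions for a contact problem by the smoothness of its boundary.

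The proofs use fractional difference quotients, as in Savaré [11], and logarithmic potential theory. Cantor sets with controlled Green functions are studied in [3, 8]. The set needed here is constructed in Section 4.

## 1. Contact problem with a curved boundary

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with outer normal $n$. Up to finitely many points, its boundary is a disjoint union $\Gamma_O\cup\Gamma_K\cup\Gamma_P$. Here $\Gamma_O$ is a nonempty finite union of open segments parallel to $e=(1,0)$, and $\Gamma_K$ is a nonempty finite union of open arcs. We write $\Gamma_K\in C^{1,\alpha}$, $0<\alpha<1$, if $\Gamma_K$ is a $C^{1,\alpha}$ graph near each of its points. Nothing further is required at the ends of the arcs.

The moduli $c_{ijpm}\in L_\infty(\Omega)$ have the usual symmetries and are uniformly positive definite on symmetric tensors. Let $\varepsilon(v)$ be the strain and $\sigma_{ij}(v)=c_{ijpm}\varepsilon_{pm}(v)$ the stress. For square integrable loads $F,T$ put
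$$a(u,v)=\int_\Omega\sigma_{ij}(u)\varepsilon_{ij}(v)\,d\Omega,\qquad L(v)=\int_\Omega F\cdot v\,d\Omega+\int_{\Gamma_P}T\cdot v\,d\Gamma,$$
$$W=\{v\in[H^1(\Omega)]^2: v_n=0\text{ on }\Gamma_O\},\qquad K=\{v\in W:v_n\le0\text{ on }\Gamma_K\}.$$
The contact problem is
$$J(v)=\tfrac12a(v,v)-L(v)\to\min,\qquad v\in K.\tag{1}$$

We denote $L_2$ norms by $\|\cdot\|$, the $H^1$ norm by $\|\cdot\|_1$, and the scalar products over $\Omega$ and $\Gamma_K$ by $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$. Let $|v|_a=a(v,v)^{1/2}$, and let $b(v)$ be the mean value of $v_1$ over $\Omega$. The only rigid displacements in $W$ are the multiples of $e$, so Korn's inequality gives
$$\|v-b(v)e\|_1\le C|v|_a,\qquad v\in W.\tag{2}$$

In Sections 1–3 we assume that (1) has a solution $u$. Its stress is unique. The reaction $\Lambda=L-a(u,\cdot)\in W'$ satisfies
$$\Lambda\le0\text{ on }K,\qquad\Lambda(u)=0,\qquad J(v)=J(u)+\tfrac12|v-u|_a^2-\Lambda(v).\tag{3}$$

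**Definition 1.** Problem (1) is *degenerate* if $L(e)=0$ and $n_1=e\cdot n$ does not change sign on $\Gamma_K$.

The problem of [6] has $n_1>0$ and $L(e)>0$, so it is nondegenerate. In every nondegenerate problem,
$$|b(v)|\le C\bigl(1+\|v_n^+\|+J(v)^+\bigr),\qquad v\in W.\tag{4}$$
To see this, let $\iota$ be the sign of $b(v)$, and note that $J(v)\ge\frac14|v|_a^2-C-b(v)L(e)$. If $\iota e\in K$, solvability and nondegeneracy give $\iota L(e)<0$, and (4) follows. Otherwise $(\iota n_1)^+\ne0$, and (2) gives $|b(v)|\le C(\|v_n^+\|+|v|_a)$. Since $|v|_a^2\le C(1+J(v)^++|b(v)|)$, (4) follows again.

## 2. The sensitivity functional

Fix $r>0$. For $m,l\in L_2(\Gamma_K)$, the sensitivity functional and the modified Lagrangian and dual functionals are
$$\chi(m)=\inf\{J(v):v\in W,\ v_n\le m\text{ on }\Gamma_K\},$$
$$M(v,l)=J(v)+\frac1{2r}\bigl(\|(l+rv_n)^+\|^2-\|l\|^2\bigr),\qquad \underline M(l)=\inf_{v\in W}M(v,l).$$
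A function $\mu\in L_2(\Gamma_K)$ defines the functional $\Lambda_\mu(v)=\langle\mu,v_n\rangle$. Our positive results rest on approximating $\Lambda$ by such functionals while controlling their values at $e$.

**Lemma 1.** *In a nondegenerate problem, $\Lambda$ is a limit in $W'$ of functionals $\Lambda_\mu$ with $\mu\ge0$ and $\Lambda_\mu(e)=\Lambda(e)$.*

*Proof.* By the bipolar theorem, $\Lambda$ is a limit of functionals $\Lambda_\mu$ with $\mu\ge0$. If $n_1$ changes sign, correct $\Lambda_\mu(e)$ by adding to $\mu$ a small positive multiple of $n_1^+$ or $n_1^-$. Otherwise $\Lambda(e)=L(e)\neq0$, and we multiply $\mu$ by a factor close to $1$. □

Now let $\Gamma_K\in C^{1,\alpha}$. A *chart* is a part of $\Omega$ which, in rotated coordinates with basis $e_1,e_2$, has the form
$$\{x_1\in I,\ \phi(x_1)-d_0<x_2<\phi(x_1)\},\qquad\phi\in C^{1,\alpha}(\bar I),$$
with its upper side on $\Gamma_K$. We substitute $y=(x_1,x_2-\phi(x_1))$ in the argument of a field and leave its components unchanged. The chart becomes a rectangle in $\Pi=\{y_2<0\}$. With $t$ the coordinate on $\partial\Pi$,
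$$v_n\,d\Gamma=(v_2-\phi'v_1)\,dt,\qquad a(u,v)=\int A\nabla u\cdot\nabla v\,dy,$$
where $A$ is a polynomial in $\phi'$ and the moduli.

A field is *local* if it vanishes near the other three sides; it is then extended by zero. Local fields satisfy $\|v\|_1\le C|v|_a$. A *cut-off* is a smooth local function $\eta(x)$ with $0\le\eta\le1$. We write $\nu(\psi)$ for the pairing of $H^{-1/2}(\mathbb R)$ with $H^{1/2}(\mathbb R)$.

**Lemma 2.** *Let the problem be degenerate and $\Gamma_K\in C^{1,\alpha}$. Then $\Lambda$ is a limit in $W'$ of finite sums of functionals $v\mapsto\Lambda(\eta v)$, where each $\eta$ is a cut-off in a chart with $e=\pm e_1$, and*
$$\Lambda(\eta v)=\nu(v_2).$$
*Here $\nu\in H^{-1/2}(\mathbb R)$ is a nonnegative measure with compact support $S\subset I$, and $\phi'=0$ on $S$. The field $U=\eta u$ satisfies*
$$\nu(U_2)=0,\qquad U_2\le\phi'U_1\ \text{ a.e. on }I.\tag{5}$$

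*Proof.* Take a smooth $\vartheta$ with $0\le\vartheta\le1$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\theta_k$ be the product of the functions $\vartheta(-k^{-1}\log|x-x^i|)$ over the ends $x^i$ of $\Gamma_K$. The planar Hardy inequality
$$\int_{|x|<1/2}\frac{|v|^2\,dx}{|x|^2\log^2|x|}\le C\|v\|_{H^1(\mathbb R^2)}^2$$
shows that $\theta_kv\to v$ for every $v\in W$. By Mazur's lemma, $\Lambda$ is a norm limit of functionals $\Lambda(\theta\,\cdot)$, where $\theta$ is a convex combination of the $\theta_k$.

Since $\Lambda(v)$ depends only on the trace on $\Gamma_K$, a partition of unity writes $\Lambda(\theta\,\cdot)$ as a finite sum of functionals $\Lambda(\eta\,\cdot)$. Around a point where $e\cdot n=0$ we use a chart with $e=\pm e_1$. Around any other point we use a chart in which $e\cdot n$ has no zeros.

If $v\in K$ and $\Lambda(v)=0$, then $\Lambda(\eta v)=0$, because both $\eta v$ and $(1-\eta)v$ lie in $K$. Hence $\Lambda(\eta^2u)=0$ and $\Lambda(\eta e)=0$.

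The formula $\nu(\psi)=\Lambda(\eta\psi e_2)$ defines a nonnegative element of $H^{-1/2}$, hence a measure. Let $v$ have a continuous trace, and let a smooth $\psi$ be uniformly within $\epsilon$ of $v_2-\phi'v_1$. Then $\pm\eta(v-\psi e_2)-\epsilon\eta e_2\in K$. Therefore
$$\Lambda(\eta v)=\int(v_2-\phi'v_1)\,d\nu .$$
Taking $v=e$ shows that $\nu$ is supported where $e\cdot n=0$. So $\nu=0$ in charts of the second kind, and $\phi'=0$ on $S$ in charts of the first kind. The lemma follows by density. □

Let $\varphi_\delta\ge0$ be an even mollifier supported in $[-\delta,\delta]$. Regard $\nu_\delta=\nu*\varphi_\delta$ as a function on $\Gamma_K$. On its support $|\phi'|\le C\delta^\alpha$. Since $\nu_\delta\to\nu$ in $H^{-1/2}$, and taking absolute values is bounded on $H^{1/2}$, we obtain
$$\Lambda_{\nu_\delta}\to\Lambda(\eta\,\cdot)\ \text{ in }W',\qquad|\Lambda_{\nu_\delta}(e)|\le C\delta^\alpha.\tag{6}$$

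Suppose next that $c_{ijpm}\in C^\alpha(\bar\Omega)$, and extend $A$ to a bounded $C^\alpha$ function on $\Pi$. Put $v^h(y)=v(y_1+h,y_2)$ and $D_hv=v^h-v$ for small $h$. Call a functional *regular* if it has the form
$$\ell(v)=\int_\Pi(f\cdot v+g\cdot\nabla v)\,dy,\qquad f,g\in L_2,\quad\|D_hg\|\le C|h|^\alpha.$$
For $Y\in H^1$ and a cut-off $\eta$, the functional $v\mapsto a(\eta Y,v)-a(Y,\eta v)$ is regular by the product rule, with $g=A(Y\otimes\nabla\eta)$. Thus the field $U$ of Lemma 2 satisfies
$$a(U,v)=\ell(v)-\nu(v_2),\qquad v\in[H^1(\Pi)]^2,\tag{7}$$
with a regular $\ell$. For any local solution of (7), testing with $D_{-h}v$ and moving the difference to the other factor gives
$$|a(D_hU,v)+\nu(D_{-h}v_2)|\le C|h|^\alpha\|v\|_1.\tag{8}$$

**Lemma 3.** *The measures in Lemma 2 satisfy $\|\nu_\delta\|=o(\delta^{-1/2})$. If $c_{ijpm}\in C^\alpha(\bar\Omega)$, then $\|\nu_\delta\|\le C\delta^{(\alpha-1)/2}$.*

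*Proof.* The first estimate follows from $\nu\in H^{-1/2}$, Plancherel's theorem and dominated convergence.

For the second, (5) gives $U_2^h\le C|h|^\alpha|U_1^h|$ a.e. in the $|h|$-neighbourhood of $S$. Hence $\nu(U_2^{h})\le C|h|^\alpha$, and likewise for $-h$. Put $v=D_hU$ in (8). Since $D_{-h}D_hU=2U-U^h-U^{-h}$ and $\nu(U_2)=0$,
$$\|D_hU\|_1^2\le C|h|^\alpha\|D_hU\|_1+C|h|^\alpha .$$
So $\|D_hU\|_1\le C|h|^{\alpha/2}$, and (8) yields $\|D_h\nu\|_{H^{-1/2}}\le C|h|^{\alpha/2}$. Taking $h=1/P$ for large $P$, we find $\int_{P<|\xi|<2P}|\hat\nu|^2d\xi\le CP^{1-\alpha}$. Summation over dyadic $P$ completes the proof. □

**Lemma 4.** *Let the material be homogeneous and isotropic. Let a local field $U$ satisfy (7), where $\ell$ is regular and $\nu\in H^{-1/2}$ is a nonnegative measure with compact support $S\subset I\cap\{\phi'=0\}$. Then on any compact subinterval of $I$ the trace of $U_1$ is bounded, and*
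$$U_2=V+R,\qquad V(t)=\kappa\int\log|t-x|\,d\nu(x),\tag{9}$$
*where $\kappa>0$ and $R\in C^\alpha(\mathbb R)$. If $\alpha>1/2$, then also $R\in W^{1,p}(\mathbb R)$ for some $p>2$.*

*Proof.* Write $A=A_0+B(y_1)$, where $A_0$ is the constant isotropic tensor, $B\in C^\alpha$, and $B=0$ on $S$.

Let $G$ be Flamant's solution in $\Pi$ for the point force $-e_2$ at the origin [5, §2.2]. Its boundary values are $(\kappa'\operatorname{sgn}t,\ \kappa\log|t|)$ with $\kappa>0$, and $|\nabla^2G|\le C|y|^{-2}$. By its explicit form, the Fourier transform of $\nabla G$ in $y_1$ is bounded by a constant times $(1+|\xi y_2|)\exp(-|\xi y_2|)$. Hence $U^0=G*\nu$ has a square integrable gradient in every strip $-d<y_2<0$.

Take a cut-off $\eta_1$ equal to $1$ near $S$ and near the given subinterval. Up to a regular functional,
$$a(\eta_1U^0,v)=-\nu(v_2)+\int_\Pi\eta_1B\nabla U^0\cdot\nabla v\,dy.$$
We claim that the last integral is regular too. Since $\eta_1B\in C^\alpha$, it suffices to prove
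$$\|\eta_1B\,D_h\nabla U^0\|\le C|h|^\alpha .$$
Where $\operatorname{dist}(y_1,S)\le2|h|$, this follows from $|B|\le C|h|^\alpha$. Elsewhere, for every $x\in S$,
$$|B(y_1)|\,|D_h\nabla G(y-xe_1)|\le C|h|\,|y-xe_1|^{\alpha-2}.$$
The $L_2$ norm of the right side over $|y-xe_1|>2|h|$ is $C|h|^\alpha$. Minkowski's inequality proves the claim.

Thus $Y=U-\eta_1U^0$ satisfies (7) with $\nu=0$, and (8) gives $\|D_hY\|_1\le C|h|^\alpha$. Its trace therefore satisfies $\int_{P<|\xi|<2P}|\hat Y|^2d\xi\le CP^{-1-2\alpha}$. Such a function lies in $C^\alpha$ and in $H^\beta$ for all $\beta<\alpha+1/2$. Take $R=Y_2$ and apply the Sobolev embedding. □

The averages $V*\varphi_\delta$ converge to $V$ at every point, and locally lie between $V-C$ and $C$. Consequently
$$\nu'(U_2)=\int(V+R)\,d\nu'\tag{10}$$
for every nonnegative $\nu'\in H^{-1/2}$ supported in the interior of the subinterval. For compactly supported nonnegative measures, membership in $H^{-1/2}$ means finite logarithmic energy.

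**Lemma 5.** *If the material is homogeneous and isotropic and $\alpha>1/2$, the measures in Lemma 2 belong to $L_2(\mathbb R)$.*

*Proof.* We may assume $\nu\ne0$. By (5), Lemma 4 and averaging, $V+R\le C\operatorname{dist}(t,S)^\alpha$ at every point near $S$. By (5) and (10), $V+R=0$ holds $\nu$-almost everywhere. Upper semicontinuity then gives $V=-R$ on $S$.

A logarithmic potential whose restriction to the support is continuous is continuous everywhere [7, Theorem 3.1.3]. So $V$ is continuous. Moreover,
$$V(t)-V(t_0)\le C|t-t_0|^\alpha\qquad\text{for }t_0\in S\text{ and }t\text{ near }t_0.\tag{11}$$

Extend $V|_S$ linearly across the bounded components of $\mathbb R\setminus S$, and by constants on the two unbounded ones. Call the result $\tilde V$. Since $V=-R$ on $S$, we have $\tilde V'\in L_p$ with $p>2$. The function $V$ is concave on each component and increases away from $S$ on the unbounded ones. Hence $V\ge\tilde V$.

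Let $0$, after a translation, be the left end of a component, and let $\tau$ lie in that component. The measure $\nu$ has no atoms, and its part on $(0,\infty)$ has a smooth potential near $0$. So (11) gives $\int_{x<0}\log(1+t/|x|)\,d\nu\le Ct^\alpha$ for small $t>0$. Therefore $\nu([-t,0])\le Ct^\alpha$, and since $\alpha>1/2$,
$$\int|x|^{-1/2}d\nu(x)<\infty.\tag{12}$$

For $x\notin[0,\tau]$ we have
$$\int_0^\tau\log|1+t/x|\;t^{-3/2}dt\le-\frac{2\sqrt\tau}{\tau-x}.\tag{13}$$
For $x>\tau$ and for $x\le-\tau$ this follows from $\log(1+t/x)\le t/x$. For $-\tau<x<0$ use the identity $\int_0^\infty\log|1-t|\,t^{-3/2}dt=0$. The left side of (13) then equals $-\int_\tau^\infty\log(t/|x|-1)\,t^{-3/2}dt$, which increases with $|x|$. It is thus at most its value at $x=-\tau$, which is at most $-2/\sqrt\tau$. This proves (13).

By (12) we may integrate (13) against $\kappa\nu$ and apply Fubini's theorem. For fixed $2<q<p$, Hölder's inequality then gives
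$$2\sqrt\tau\,V'(\tau)\le\int_0^\tau\frac{V(0)-V(-t)}{t^{3/2}}dt\le\int_0^\tau\frac{\tilde V(0)-\tilde V(-t)}{t^{3/2}}dt\le C\tau^{1/2-1/q}\|\tilde V'\|_{L_q(-\tau,\tau)}.$$
Hence $V'(\tau)\le Cg(\tau)$, where $g^q$ is the Hardy–Littlewood maximal function of $|\tilde V'|^q$, so that $g\in L_p$. On the component with no left end, $V'\le0$. Reflection gives the opposite bound, so $|V'|\le Cg$ off $S$.

The function $V-\tilde V$ is continuous and vanishes on $S$. It follows that $V\in W^{1,p}_{\rm loc}(\mathbb R)$. Since $V'=O(1/|t|)$ at infinity, $V'\in L_2$. Finally, $V'$ is a nonzero multiple of the Hilbert transform of $\nu$, so $\nu\in L_2$. □

**Theorem 1.** *Let (1) have a solution $u$. Suppose either that the problem is nondegenerate, or that the material is homogeneous and isotropic and $\Gamma_K\in C^{1,\alpha}$ with $\alpha>1/2$. Then $\chi$ is lower semicontinuous at $0$, and $\sup_l\underline M(l)=J(u)$.*

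*Proof.* Let $0<\epsilon<1$. There is $\mu\ge0$ in $L_2(\Gamma_K)$ with $\|\Lambda-\Lambda_\mu\|_{W'}\le\epsilon$ and $\Lambda_\mu(e)=\Lambda(e)$. In the nondegenerate case this is Lemma 1. In the degenerate case we take a sum of the densities from Lemmas 2 and 5, which vanish where $e\cdot n\ne0$. By (2) and (3), for all $v\in W$,
$$J(v)+\langle\mu,v_n\rangle\ge J(u)+\tfrac12|v-u|_a^2-C\epsilon|v|_a\ge J(u)-C\epsilon .$$
Thus $\chi(m)\ge J(u)-C\epsilon-\|\mu\|\,\|m\|$, which proves lower semicontinuity. Since $M(v,\mu)\ge J(v)+\langle\mu,v_n\rangle$, we also have $\underline M(\mu)\ge J(u)-C\epsilon$. On the other hand, $\underline M(l)\le M(u,l)\le J(u)$ for every $l$. □

## 3. The proximal duality method

We consider the algorithm of [6, Section 3]. Starting from any $(u^0,l^0)\in W\times L_2(\Gamma_K)$, it computes $u^s\in W$ and $l^s$ such that
$$\begin{gathered}\bar u^s=\arg\min_{v\in W}\bigl\{M(v,l^{s-1})+\tfrac12\|v-u^{s-1}\|^2\bigr\},\\ \|u^s-\bar u^s\|_1\le\tau_s,\qquad l^s=(l^{s-1}+ru_n^s)^+,\end{gathered}\tag{14}$$
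where $\sum\tau_s<\infty$. A sequence is *exact* if all $\tau_s=0$. Put $z^s=(u^s,l^s)$ and $\Delta z^s=z^s-z^{s-1}$, and use $\Delta$ in the same way for other sequences. Pairs carry the scalar product $[(v,l),(v',l')]=(v,v')+r^{-1}\langle l,l'\rangle$ and the corresponding norm.

For an exact sequence, all $v\in W$ and all $\mu\ge0$,
$$a(u^s,v)-L(v)+\langle l^s,v_n\rangle+(\Delta u^s,v)=0,\qquad\langle\Delta l^s-ru^s_n,\,l^s-\mu\rangle\le0.\tag{15}$$
Hence, with $\zeta=(v,\mu)$,
$$a(u^s,u^s-v)-L(u^s-v)+\langle\mu,u_n^s\rangle-\langle l^s,v_n\rangle+[\Delta z^s,z^s-\zeta]\le0.\tag{16}$$
Apply (16) to two exact sequences, each time with the other as $\zeta$, and add. This gives
$$\|z^s-\tilde z^s\|^2+2|u^s-\tilde u^s|_a^2\le\|z^{s-1}-\tilde z^{s-1}\|^2.\tag{17}$$

The next lemma replaces the saddle point by comparison points of norm $o(\sqrt k)$. It will identify both the correct limit and the wrong one.

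**Lemma 6.** *Let (1) be solvable and $\hat u\in W$. Suppose that for every $\epsilon>0$ and all large $k$ there is $\zeta$ with $\|\zeta\|\le\epsilon\sqrt k$ such that every exact sequence satisfies*
$$\tfrac12|u^s-\hat u|_a^2+[\Delta z^s,z^s-\zeta]\le\epsilon\bigl(1+k^{-1/2}\|z^s\|\bigr),\qquad s\ge1.\tag{18}$$
*Then every sequence (14) satisfies $|u^s-\hat u|_a\to0$, $\|\Delta z^s\|\to0$ and $\|(u_n^s)^+\|\to0$. For exact sequences, $\|\Delta z^s\|=O(s^{-1/2})$ and $\|z^s\|=o(s^{1/2})$.*

*Proof.* First let the sequence be exact. Put
$$d_s=\|\Delta z^s\|,\qquad X_k=\sqrt k\,d_k,\qquad Z_k=\max_{s\le k}\|z^s\|,\qquad b_s=b(u^s).$$
By (17), $d_s$ is nonincreasing and
$$2\sum_{s>k}|\Delta u^s|_a^2\le d_k^2.\tag{19}$$
We have $\|z^s-\zeta\|^2-\|z^{s-1}-\zeta\|^2\le2[\Delta z^s,z^s-\zeta]$. Summing (18) therefore gives
$$Z_k^2\le2\|\zeta\|^2+2\|z^0-\zeta\|^2+4\epsilon(k+\sqrt k\,Z_k).$$
As $\epsilon$ is arbitrary, $Z_k=o(\sqrt k)$. Now (18) with $s=k$ shows that
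$$|u^k-\hat u|_a^2\le o(1)\,(1+X_k).\tag{20}$$
It remains to prove that $X_k$ is bounded.

Let $\mathcal L_s=J(u^s)+\langle l^s,u^s_n\rangle$. Taking $v=u^s$ in (15) gives $\mathcal L_s=-\frac12|u^s|_a^2-(\Delta u^s,u^s)$. For $s\ge2$, use convexity of $J$, the first relation in (15) at step $s-1$, and the second with $\mu=l^{s-1}$. They yield
$$\mathcal L_s-\mathcal L_{s-1}\ge r^{-1}\|\Delta l^s\|^2-(\Delta u^{s-1},\Delta u^s).$$
Summing over $k<s\le2k$, we obtain
$$kd_{2k}^2\le\tfrac12|u^k|_a^2+2d_kZ_{2k}+\tfrac12d_k^2+2\sum_{s=k+1}^{2k}\|\Delta u^s\|^2 .$$
By (2), (19) and (20), it follows that
$$X_{2k}^2\le C(1+X_k+\Sigma_k),\qquad\Sigma_k=\sum_{s=k+1}^{2k}(\Delta b_s)^2.\tag{21}$$

In the degenerate case, (15) with $v=e$ gives $\operatorname{mes}\Omega\cdot\Delta b_s=-\langle l^s,n_1\rangle$. So $b_s$ is monotone, and
$$\Sigma_k\le Cd_k|b_{2k}-b_k|\le Cd_kZ_{2k}\le CX_k .$$

In the nondegenerate case, (16) with $\zeta=0$ gives $J(u^s)\le d_s\|z^s\|$. Also $(u^s_n)^+\le|\Delta l^s|/r$. Hence (4) implies
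$$\max_{k\le s\le2k}|b_s|\le C+o(1)X_k .$$
Choose $\psi\in[C_0^\infty(\Omega)]^2$ with $(e,\psi)=1$. By (15), $(\Delta u^{s+1}-\Delta u^s,\psi)=-a(\Delta u^{s+1},\psi)$. With (2) this gives
$$|\Delta b_{s+1}-\Delta b_s|\le C(|\Delta u^s|_a+|\Delta u^{s+1}|_a).$$
By (19), the sum of the left sides over $k<s<2k$ is at most $CX_k$. Summation by parts now gives $\Sigma_k\le CX_k(1+o(1)X_k)$.

In both cases (21) becomes $X_{2k}^2\le C+\frac12X_k^2$ for large $k$. Thus $X_k$ is bounded along the powers of $2$, and then for all $k$, because $d_k$ is nonincreasing. By (20), $|u^k-\hat u|_a\to0$.

For an inexact sequence, let $\tilde z^s$ be the exact sequence started from $z^{s_0}$. By (17) and (2),
$$\|z^s-\tilde z^s\|+\|u^s-\tilde u^s\|_1\le C\sum_{i>s_0}\tau_i,\qquad s\ge s_0.\tag{22}$$
Let $s\to\infty$ and then $s_0\to\infty$. The last limit in the lemma follows from $(u^s_n)^+\le|\Delta l^s|/r$. □

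**Theorem 2.** *Let (1) have a solution $u$, and let one of the following hold:*

*(a) the problem is nondegenerate;*

*(b) $\Gamma_K\in C^{1,\alpha}$ and $c_{ijpm}\in C^\alpha(\bar\Omega)$ with $\alpha>1/3$;*

*(c) $\Gamma_K\in C^{1,1/2}$, the moduli being only bounded and measurable.*

*Then every sequence (14) satisfies*
$$\sigma(u^s)\to\sigma(u)\ \text{ in }L_2(\Omega),\qquad J(u^s)\to J(u),\qquad\|(u^s_n)^+\|\to0 .$$
*In case (a), the $H^1$ distance from $u^s$ to the solution set tends to zero.*

*Proof.* We claim that for every $0<\epsilon<1$ and all large $k$ there is $\mu\ge0$ with
$$\|\Lambda-\Lambda_\mu\|_{W'}\le\epsilon,\qquad|(\Lambda-\Lambda_\mu)(e)|\le\epsilon k^{-1/2},\qquad\|\mu\|\le\epsilon k^{1/2}.\tag{23}$$
In case (a), Lemma 1 provides such a $\mu$, independent of $k$.

In the degenerate case, fix a finite sum from Lemma 2 within $\epsilon/2$ of $\Lambda$. Let $\mu$ be the sum of the corresponding functions $\nu_\delta$, with $\delta^\alpha=c\,\epsilon k^{-1/2}$ and a small fixed $c>0$. The first two bounds in (23) follow from (6). Lemma 3 gives $\delta^\alpha\|\mu\|\le C\delta^{(3\alpha-1)/2}\to0$ in case (b), and $\delta^{1/2}\|\mu\|\to0$ in case (c). Thus $\|\mu\|=o(\sqrt k)$, which proves the claim.

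Put $\zeta=(u,\mu)$ in (16). By (3), (2) and (23),
$$|u^s-u|_a^2+[\Delta z^s,z^s-\zeta]\le(\Lambda-\Lambda_\mu)(u^s)\le C\epsilon|u^s|_a+C\epsilon k^{-1/2}\|z^s\|.$$
Since $C\epsilon|u^s|_a\le\frac12|u^s-u|_a^2+C'\epsilon$, this is (18) with $\hat u=u$, after renaming $\epsilon$. Lemma 6 gives the first and third limits. In the degenerate case $L(e)=0$, so the second limit follows from the first.

In case (a), for an exact sequence, (16) with $\zeta=(u,0)$ gives
$$J(u^s)-J(u)\le\|\Delta z^s\|\,\|z^s-\zeta\|\to0 .$$
Also $J(u^s)\ge\chi((u^s_n)^+)\ge J(u)-o(1)$ by Theorem 1. Estimate (22) transfers this convergence to inexact sequences. Finally, $b(u^s)$ is bounded by (4). So $\{u^s\}$ is relatively compact in $W$, and all its limit points solve (1). □

## 4. Examples with a duality gap and a wrong limit

Fix $0<\alpha<1/2$. Choose $\gamma$ with $2<\gamma<1/\alpha$, taking $\gamma=3$ if $\alpha<1/3$. For a large integer $N$, let
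$$\rho=N^{-\gamma},\qquad t_j=\cos\frac{(2j-1)\pi}{2N},\qquad\Phi_j(z)=t_j+\rho z,\qquad j=1,\dots,N.$$
The $t_j$ are the zeros of the Chebyshev polynomial $T_N$. They satisfy $t_j-t_{j+1}\ge4N^{-2}$ and $1-|t_j|\ge\frac12N^{-2}$. So for large $N$, each $\Phi_j$ maps $[-1,1]$ into itself, and the images $\mathcal D_j$ of the disc $\mathcal D=\{|z|<4\}$ have disjoint closures inside $\mathcal D$.

Let $E=\bigcup_j\Phi_jE\subset[-1,1]$ be the self-similar Cantor set of these maps, and let $\omega$ be its self-similar probability measure with equal weights. Counting the pieces of each generation gives
$$\omega([t-\delta,t+\delta])\le C\delta^{1/\gamma},\qquad\operatorname{mes}\{t:\operatorname{dist}(t,E)\le\delta\}\le C\delta^{1-1/\gamma}\tag{24}$$
for $0<\delta<1$. In particular, $\omega$ has a continuous logarithmic potential and finite energy.

**Lemma 7.** *If $N$ is large enough, the following holds. Let $V$ be subharmonic in $\mathbb C$ and $R\in C^\alpha(\mathbb R)$. If $V+R\le0$ on $E$ outside a polar set, then*
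$$V(t)+R(t)\le C\operatorname{dist}(t,E)^\alpha,\qquad t\in[-2,2]\setminus E .$$

*Proof.* Let $g(z)=\log2+\int\log|z-t|\,d\omega(t)$. Then $g\le\log10$ on $\bar{\mathcal D}$ and $g\ge\log6>1$ on $\partial\mathcal D$.

Let $z\in\bar{\mathcal D}_j$. For $i\ne j$ and $t\in\Phi_iE$, the differences $z-t$ and $t_j-t_i$ differ by at most $5\rho$. Moreover,
$$\sum_{i\ne j}\frac{\rho}{|t_j-t_i|}\le C\rho N^2\log N=o(1),\qquad\prod_{i\ne j}|t_j-t_i|=2^{1-N}|T_N'(t_j)|.$$
By self-similarity of $\omega$, it follows that
$$Ng(z)=g(\Phi_j^{-1}z)+\log\bigl(\rho|T'_N(t_j)|\bigr)+o(1).$$
Since $N\le|T_N'(t_j)|\le N^2$, we obtain
$$|g|\le N^{-1}\bigl(\max\nolimits_{\bar{\mathcal D}}|g|+C\log N\bigr)\quad\text{on every }\bar{\mathcal D}_j,$$
with $C$ independent of $N$.

The function $g$ is harmonic off $E$, so its minimum over $\bar{\mathcal D}$ is attained on $E\cup\partial\mathcal D$. Hence $\max_{\bar{\mathcal D}}|g|\le\log10$ for large $N$, and $|g|\le\theta:=C N^{-1}\log N$ on every $\bar{\mathcal D}_j$. Because $\gamma\alpha<1$, we can fix $N$ so large that $4\theta\le\rho^\alpha$.

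Fix $t_0\in E$. Let $\mathcal D^{(i)}=\Phi\mathcal D$ be the disc of generation $i$ containing $t_0$, where $\Phi$ is a composition of $i$ of the maps $\Phi_j$. Let $H_i$ be the supremum of $(V+R(t_0))^+$ over the closure of $\mathcal D^{(i)}$ with $E$ removed. On $E\cap\mathcal D^{(i)}$ we have $V+R(t_0)\le C\rho^{i\alpha}$ outside a polar set.

The maximum principle for subharmonic functions bounded above remains valid when a polar subset of a nonpolar boundary is ignored [7, Theorem 3.6.9]. It gives
$$V+R(t_0)\le C\rho^{i\alpha}+H_i\,(g\circ\Phi^{-1}+\theta)\qquad\text{in }\mathcal D^{(i)}\setminus E .$$
Therefore $H_{i+1}\le C\rho^{i\alpha}+\frac12\rho^\alpha H_i$, and so $H_i\le C'\rho^{i\alpha}$, uniformly in $t_0$.

The disc $\mathcal D^{(i)}$ contains the open disc of radius $3\rho^i$ about $t_0$. Thus $V(t)+R(t_0)\le C|t-t_0|^\alpha$ on $[-2,2]\setminus E$. Take for $t_0$ a point of $E$ nearest to $t$. □

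With this set $E$, consider the curvilinear trapezoid
$$\Omega=\{|x_1|<4,\ 0<x_2<\phi(x_1)\},\qquad\phi(t)=1+\int_t^4\operatorname{dist}(x,E)^\alpha dx.$$
Let $\Gamma_O$ be its base, $\Gamma_K$ the part of its upper side over $(-2,2)$, and $\Gamma_P$ the rest of the boundary. Then $\Gamma_K\in C^{1,\alpha}$. The function $n_1$ is comparable to $\operatorname{dist}(x_1,E)^\alpha$ on $\Gamma_K$, so it is positive almost everywhere.

**Theorem 3.** *Let $0<\alpha<1/2$, let $\Omega$ be as above, and let the material be any homogeneous isotropic one. There is $F\in[C_0^\infty(\Omega)]^2$ with $(F,e)=0$ such that problem (1) with $T=0$ has a solution $u$, and $J$ has a minimizer $w$ on $W$, with*
$$J(w)<J(u),\qquad\sigma(w)\ne\sigma(u).$$
*Moreover:*

*(i) $\liminf_{m\to0}\chi(m)=J(w)<\chi(0)$, and $\underline M(l)=J(w)-\|l\|^2/(2r)$ for all $l$. In particular, there is a duality gap.*

*(ii) If $\alpha<1/3$, then for every $r>0$ and every initial point, each sequence (14) satisfies*
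$$\sigma(u^s)\to\sigma(w)\ \text{ in }L_2(\Omega),\qquad J(u^s)\to J(w),$$
*although $\|(u^s_n)^+\|\to0$ and $\|z^s-z^{s-1}\|\to0$.*

*Proof.* We use the chart over $I=(-4,4)$ with $d_0=1/2$, and a cut-off $\eta$ equal to $1$ near $\bar\Gamma_K$. Its upper side extends beyond $\Gamma_K$. This does not affect (7) or Lemma 4, because $T=0$.

Let $\mathcal N$ be the cone of nonnegative measures on $E$ that belong to $H^{-1/2}$. Put
$$K_E=\{v\in W:\nu(v_2)\le0\text{ for all }\nu\in\mathcal N\}.$$
This closed convex cone is invariant under the addition of multiples of $e$. The functionals $v\mapsto\nu(v_2)$, $\nu\in\mathcal N$, form a closed cone in $W'$, which is therefore the polar of $K_E$.

We have $K\subset K_E$. Indeed, for $v\in K$ and $\nu\in\mathcal N$,
$$\int\nu_\delta v_2\,dt\le C\delta^\alpha\int\nu_\delta|v_1|\,dt\to0\qquad(\delta\to0).$$

Next we choose the load. By (2), there is $w^*\in W$ with $a(w^*,v)=\omega(v_2)$ for all $v\in W$, and it is not a multiple of $e$. So there is $F\in[C_0^\infty(\Omega)]^2$ with $(F,e)=0$ and $(F,w^*)>0$. By (2), $J$ has a minimizer $w$ on $W$ and a minimizer $u^*$ on $K_E$. We have
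$$\omega(w_2)=a(w^*,w)=(F,w^*)>0,$$
so $w\notin K_E$. Hence $J(u^*)-J(w)=\frac12|u^*-w|_a^2>0$.

We now show that a translate of $u^*$ solves (1). For some $\nu\in\mathcal N$,
$$a(u^*,v)=L(v)-\nu(v_2),\qquad v\in W.$$
Lemma 4, applied to $\eta u^*$, shows that $u^*_1$ is bounded on $\Gamma_K$ and that $u_2^*=V+R$ there. By (10), $\int(V+R)\,d\nu'\le0$ for all $\nu'\in\mathcal N$. Every nonpolar Borel set carries a nonzero measure of finite energy, so $V+R\le0$ on $E$ outside a polar set.

The potential $V$ extends subharmonically to $\mathbb C$. Lemma 7 therefore gives $u_2^*\le C\operatorname{dist}(t,E)^\alpha$ a.e. on $\Gamma_K$. For $u=u^*-\lambda e$ we obtain
$$u_2-\phi'u_1\le(C-\lambda)\operatorname{dist}(t,E)^\alpha .$$
Thus $u\in K$ for large $\lambda$. Since $u$ minimizes $J$ on $K_E\supset K$, it solves (1).

(i) Lemma 4 with $\nu=0$ shows that $w$ is bounded on $\Gamma_K$. The functions $m_\lambda=(w_n-\lambda n_1)^+$ are uniformly bounded for $\lambda\geq1$, and vanish where $\operatorname{dist}(t,E)^\alpha\ge C/\lambda$. By (24),
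$$\|m_\lambda\|^2\le C\lambda^{-(1-1/\gamma)/\alpha}\to0\qquad(\lambda\to\infty).\tag{25}$$
The field $w-\lambda e$ shows that $\chi(m_\lambda)=J(w)$, and $\chi\ge J(w)$ everywhere. This proves the first assertion.

Clearly $M(v,l)\ge J(w)-\|l\|^2/(2r)$. Since $n_1>0$ a.e., dominated convergence shows that $M(w-\lambda e,l)$ tends to this bound as $\lambda\to\infty$. This proves the second assertion.

(ii) Now $\gamma=3$, and (25) reads $\|m_\lambda\|\le C\lambda^{-1/(3\alpha)}=o(1/\lambda)$. Given $\epsilon>0$, take
$$\zeta=(w-\lambda e,0),\qquad\lambda=\frac{\epsilon\sqrt k}{2\|e\|}.$$
Then $\|\zeta\|\le\epsilon\sqrt k$ for large $k$. Since $L=a(w,\cdot)$, inequality (16) gives
$$|u^s-w|_a^2+[\Delta z^s,z^s-\zeta]\le\langle l^s,m_\lambda\rangle\le o(k^{-1/2})\,\|z^s\|.$$
This is (18) with $\hat u=w$. Lemma 6 and the equality $L(e)=0$ complete the proof. □

## 5. Conclusion and discussion

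For solvable problems (1) with a homogeneous isotropic material and $\Gamma_K\in C^{1,\alpha}$, Theorems 1–3 give the following picture.

| Smoothness | Lower semicontinuity of $\chi$ at $0$ and no duality gap | Convergence of (14) to the true stresses |
|---|---|---|
| $\alpha>1/2$ | always | always |
| $1/3<\alpha<1/2$ | can fail | always |
| $\alpha<1/3$ | can fail | can fail |

In [6] the proximal term is introduced to make the auxiliary problems strongly convex. The middle row shows that it can also change the limit. By Theorem 3(i), every minimizing sequence of $M(\cdot,l)$ in the example has stresses tending to the wrong field $\sigma(w)$, whatever $l$ is. With the proximal term, and $\alpha>1/3$, the stresses tend to $\sigma(u)$.

In the last row, the failure is not detected by the size of the steps or of the $L_2$ penetration, since both tend to zero. It does show in the rigid displacement: $|b(u^s)|\to\infty$, because otherwise a translate of $w$ would belong to $K$. This is a phenomenon of the linearized contact model (1), which allows arbitrarily large translations.

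We have not decided lower semicontinuity at $\alpha=1/2$ or convergence at $\alpha=1/3$. For degenerate problems, Theorem 2 makes no assertion about convergence of the rigid component $b(u^s)$.
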